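# Group Control by Adding Individuals for Two Procedural Rules: A Short Proof of the $O^*(2^\ell)$ Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Dimitrov proved that Group Control by Adding Individuals (GCAI) is solvable in $O^*(2^\ell)$ time for the consensus-start-respecting rule and for the liberal-start-respecting rule, where $\ell$ is the number of distinguished individuals. Their proof passes through two Steiner tree problems and takes the time bound from the literature on fast subset convolution. We give a short proof that relies on no earlier algorithm. It iterates one product formula for each set of distinguished individuals, adds the results with alternating signs, and tests the sum for divisibility. The resulting algorithm is deterministic, works for all profiles, and uses polynomial space.

## 1. Introduction

Group identification asks which members of a society count as qualified when the only evidence is what the members think of one another [1]. A procedural rule answers by choosing some initial individuals and letting qualification spread from them along positive opinions [2]. The consensus-start-respecting rule begins with those whom everybody qualifies. The liberal-start-respecting rule begins with those who qualify themselves.

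In Group Control by Adding Individuals (GCAI), an outside agent may bring in at most $k$ further individuals and wants $\ell$ distinguished individuals to end up socially qualified. Yang and Dimitrov introduced the problem and showed it to be NP-hard for both rules [3]. The main result of their later paper [4, Theorems 2 and 3] is that, for both rules, it can be solved in $O^*(2^\ell)$ time. They reduce GCAI to a vertex-weighted directed Steiner tree problem, reduce that to the arc-weighted problem, and then call a known algorithm. The exponential part of the work takes place inside that call.

We prove the same result from first principles (Theorems 2 and 3). The idea can be pictured as a chain letter that travels along qualifications for a bounded number of steps. An individual who is already present forwards every copy she receives. An individual who would have to be added tosses a fresh coin for each copy and forwards it only on heads. The least number of heads that gets the letter to all distinguished individuals equals the least number of individuals to be added (Lemma 1). Since the coins are fresh, the probability of missing a given set of distinguished individuals obeys a product formula (Lemma 2). A divisibility test then compares the least number of heads with $k$ (Theorem 1). The coins occur only in the analysis.

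## 2. Related Works

The computational study of control in group identification began with [3]. Destructive goals, bribery and other variants were treated by Erdélyi, Reger, and Yang [5] and by Junker [6], among others. The paper [4] also contains W[2]-hardness results and results on consecutive domains, which we do not revisit. From [4] we take the idea of guessing one unanimously qualified individual for the consensus-start-respecting rule. We include its short justification.

The Steiner tree bound used in [4] comes from the dynamic program of Dreyfus and Wagner [7], accelerated by the fast subset convolution of Björklund, Husfeldt, Kaski, and Koivisto [8]. The simplest alternative known to us, and the work closest to ours, is Nederlof's polynomial-space algorithm [9]. See Husfeldt [10, §8] for an exposition and Misra et al. [11] for a directed version. Nederlof relaxes trees to *branching walks*, counts those of each weight by a recurrence over all ways of splitting the weight, and applies inclusion–exclusion to the terminals. His weights are positive, whereas in GCAI the individuals already present cost nothing. A cycle among them produces infinitely many branching walks of the same cost, so this route needs a further step, such as reweighting or a second size index.

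We owe two ideas to [9]: allowing vertices to repeat, and sieving over the terminals. Such sieves go back to Kohn, Gottlieb, and Kohn [12] and to Karp [13]. Our contribution is to replace the weight-by-weight count with percolation on one fixed forest. The budget then disappears from the recurrence, and free individuals need no preprocessing. The tools for this are classical. The product recursion is the usual one for percolation on a tree (cf. [14]). The lowest term of a reliability polynomial is known to record the smallest working configurations (cf. [15]). Evaluating a polynomial at a large integer is Kronecker's substitution.

## 3. Preliminaries

### 3.1. Social Aggregation Rules

Let $N$ be a set of $n$ individuals. A *profile* is a map $\varphi:N\times N\to\{0,1\}$. When $\varphi(a,b)=1$, we say that $a$ *qualifies* $b$ and write $a\to b$.

A *walk* is a sequence $a_1\to a_2\to\dots\to a_j$ with $j\ge1$ entries, not necessarily distinct. For $R,V\subseteq N$, let $\operatorname{reach}(R,V)$ be the set of last entries of the walks that start in $R$ and have all their entries in $V$. Equivalently, start with $R\cap V$ and keep including members of $V$ who are qualified by somebody already included.

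The *consensus-start-respecting rule* and the *liberal-start-respecting rule* select the following *socially qualified* individuals from a set $V\subseteq N$:

$$
\begin{aligned}
f^{\mathrm{CSR}}(\varphi,V)&=\operatorname{reach}(K(V),V), & K(V)&=\{a\in V\mid b\to a\text{ for all }b\in V\},\\
f^{\mathrm{LSR}}(\varphi,V)&=\operatorname{reach}(L,V), & L&=\{a\in N\mid a\to a\}.
\end{aligned}
$$

### 3.2. Group Control

For a rule $f$, the problem is the following.

> **Group Control by Adding Individuals (GCAI)**
>
> **Input:** A profile $\varphi$ over $N$, sets $\emptyset\ne S\subseteq T\subseteq N$, and an integer $k$.
>
> **Question:** Does some $U\subseteq N\setminus T$ with $|U|\le k$ satisfy $S\subseteq f(\varphi,T\cup U)$?

The members of $S$ are the *distinguished individuals*, and $\ell=|S|$.

### 3.3. Parameterized Complexity

The notation $O^*(\cdot)$ suppresses factors polynomial in the input size. A problem is *fixed-parameter tractable* (FPT) with respect to $\ell$ if it has an $O^*(g(\ell))$-time algorithm for some computable function $g$.

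## 4. Our Results

We first solve the problem when the starting individuals are fixed in advance, and then deduce the result for each rule.

### 4.1. A Fixed Starting Set

Fix an instance $(N,\varphi,S,T,k)$ and a set $R\subseteq N$. Call $U\subseteq N\setminus T$ a *solution* if $S\subseteq\operatorname{reach}(R,T\cup U)$. Let $\mu$ be the least size of a solution, with $\mu=\infty$ if there is none.

The walks that start in $R$ and have at most $n$ entries are the nodes of a rooted forest. Its roots are the one-entry walks, and the children of a node are its extensions by one entry. The *label* of a node is its last entry. The algorithm will never construct this forest.

Place a coin on every node whose label lies outside $T$, and let $m$ be the number of coins. An *outcome* is a set $H$ of such nodes, thought of as those whose coins show heads. A node is *open* if its label lies in $T$ or the node lies in $H$. An *open path* is a downward path of one or more nodes, all open. An individual is *hit* if she labels the last node of an open path that starts at a root. The outcome is *successful* if every member of $S$ is hit.

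**Lemma 1.** *The least size of a successful outcome is $\mu$. In particular, there is none if $\mu=\infty$.*

**Proof.** Let $H$ be successful, and let $U\subseteq N\setminus T$ be the set of labels of its nodes. The labels along an open path from a root form a walk that starts in $R$ and stays in $T\cup U$. Hence $U$ is a solution, and $|U|\le|H|$.

Conversely, let $U$ be a solution and put $C=\operatorname{reach}(R,T\cup U)$. Run a breadth-first search inside $T\cup U$, starting from $R\cap(T\cup U)$. For $a\in C$, let $w_a$ be the walk by which the search arrives at $a$. It has at most $n$ entries, and each of its nonempty prefixes is $w_b$ for some $b\in C$. Under the outcome $H=\{w_a\mid a\in C\cap U\}$, all nodes $w_a$ with $a\in C$ are open, so every member of $C\supseteq S$ is hit. Hence $H$ is successful, and $|H|\le|U|$. ∎

If the coins show heads independently with probability $z$, the probability of success is the polynomial

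$$
P(z)=\sum_{H\text{ successful}}z^{|H|}(1-z)^{m-|H|}.\tag{1}
$$

To evaluate it, we define polynomials $p_i^X(a)\in\mathbb Z[z]$ for $X\subseteq S$ and $a\in N$. Set $p_0^X(a)=1$ and, for $i=1,\dots,n$,

$$
p_i^X(a)=
\begin{cases}
0 & \text{if } a\in X,\\[2pt]
\prod_{b:\,a\to b}p_{i-1}^X(b) & \text{if } a\in T\setminus X,\\[2pt]
1-z+z\prod_{b:\,a\to b}p_{i-1}^X(b) & \text{if } a\in N\setminus T.
\end{cases}\tag{2}
$$

Empty products equal $1$.

**Lemma 2.** *In $\mathbb Z[z]$,*

$$
P(z)=\sum_{X\subseteq S}(-1)^{|X|}\prod_{a\in R}p_n^X(a).\tag{3}
$$

**Proof.** Both sides are polynomials, so it suffices to treat $z\in[0,1]$. By inclusion–exclusion,

$$
P(z)=\sum_{X\subseteq S}(-1)^{|X|}\Pr(\text{no member of $X$ is hit}).
$$

Fix $X$. For a node $w$, let $A_w$ be the event that no open path starting at $w$ ends at a node with label in $X$. This event depends only on the coins in the subtree of $w$. We show by induction on $i\in\{1,\dots,n\}$ that $\Pr(A_w)=p_i^X(a)$ whenever $w$ has label $a$ and $n+1-i$ entries.

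If $a\in X$, then $w$ is open because $X\subseteq T$, and both sides are $0$. Suppose that $a\notin X$. For $i=1$, the node $w$ is a leaf and both sides are $1$. For $i>1$, the node $w$ has exactly one child labeled $b$ for each $b$ with $a\to b$. The event $A_w$ occurs exactly when either $w$ is not open, or $w$ is open and $A_{w'}$ occurs for every child $w'$. The state of $w$ and the events $A_{w'}$ depend on disjoint sets of coins, so they are independent. As $w$ is open with probability $1$ if $a\in T$ and with probability $z$ otherwise, we obtain (2).

Finally, no member of $X$ is hit exactly when $A_w$ occurs for every root $w$. These events are independent as well, so this has probability $\prod_{a\in R}p_n^X(a)$. ∎

The two lemmas yield the algorithm.

**Theorem 1.** *Given $(N,\varphi,S,T,k)$ and $R\subseteq N$, one can decide whether $\mu\le k$ deterministically in $O^*(2^\ell)$ time and polynomial space.*

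**Proof.** We may assume that $0\le k\le n$. Put $q=(n+1)^{n^2}$. We claim that

$$
\mu\le k\quad\Longleftrightarrow\quad P(q)\not\equiv0\pmod{q^{k+1}}.
$$

$(\Rightarrow)$ Let $c$ be the number of successful outcomes of size $\mu$. By Lemma 1, $c\ge1$ and no successful outcome is smaller, so (1) gives $P(q)\equiv c\,q^\mu\pmod{q^{\mu+1}}$. There are at most $(n+1)^n$ sequences of at most $n$ individuals, and $\mu\le|N\setminus T|<n$. Hence $c\le(n+1)^{n\mu}<q$. Thus $q^{\mu+1}$ does not divide $P(q)$, and neither does $q^{k+1}$.

$(\Leftarrow)$ If $\mu>k$, then by Lemma 1 every term of (1) at $z=q$ is divisible by $q^{k+1}$.

The algorithm therefore evaluates (2) and (3) at $z=q$, with all arithmetic modulo $q^{k+1}$, and accepts if and only if the result is nonzero. Each of the $2^\ell$ sets $X$ takes $O(n^3)$ operations on integers of $O((k+1)n^2\log(n+1))$ bits. Handling these sets one at a time and keeping a running sum requires only polynomial space. ∎

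### 4.2. The Two Procedural Rules

For $f^{\mathrm{CSR}}$, the initial set depends on who is added. As in [4], it is enough to guess one of its members.

**Theorem 2.** *GCAI for $f^{\mathrm{CSR}}$ has a deterministic algorithm using $O^*(2^\ell)$ time and polynomial space. It is therefore FPT with respect to $\ell$.*

**Proof.** For $r\in N$, let $N_r=\{a\in N\mid a\to r\}$. We claim that, for every $V\subseteq N$,

$$
S\subseteq f^{\mathrm{CSR}}(\varphi,V)\quad\Longleftrightarrow\quad\text{some $r$ satisfies } V\subseteq N_r\text{ and }S\subseteq\operatorname{reach}(\{r\},V).
$$

$(\Rightarrow)$ Since $S\neq\emptyset$, there is some $r\in K(V)$, and then $V\subseteq N_r$. Being in $V$, the individual $r$ qualifies every member of $K(V)$. So $r$ can be put in front of any walk in $V$ that starts in $K(V)$.

$(\Leftarrow)$ Since $S\ne\emptyset$, we have $r\in V$. Together with $V\subseteq N_r$ this gives $r\in K(V)$, and hence $S\subseteq\operatorname{reach}(K(V),V)$.

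For each $r$ with $T\cup\{r\}\subseteq N_r$, apply Theorem 1 to the profile restricted to $N_r$, with the same $S$, $T$, $k$ and with $R=\{r\}$. By the claim for $V=T\cup U$, the input is a YES-instance exactly when one of these at most $n$ calls accepts. ∎

For $f^{\mathrm{LSR}}$, no guess is needed.

**Theorem 3.** *GCAI for $f^{\mathrm{LSR}}$ has a deterministic algorithm using $O^*(2^\ell)$ time and polynomial space. It is therefore FPT with respect to $\ell$.*

**Proof.** Apply Theorem 1 with $R=L$. ∎

## 5. Concluding Remarks

We have derived the $O^*(2^\ell)$ bound for both rules (Theorems 2 and 3) from breadth-first search, independence of coins, and inclusion–exclusion. The reduction rules, vertex merging and vertex splitting of [4] are not needed, and no Steiner tree algorithm is called. Table 1 compares the three ways of carrying out the exponential part of the computation.

**Table 1.** Three routes to the $O^*(2^\ell)$ bound.

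| | Subset convolution [7, 8], as in [4] | Branching walks [9, 11] | This paper |
|---|---|---|---|
| Stored values are indexed by | vertex and subset of $S$ | vertex and weight | individual (two rounds at a time) |
| Update step | convolution over subsets | sum over arcs and splits of the weight | one product |
| Space | exponential | polynomial | polynomial |

The gain is in the simplicity of the argument. We claim no improvement of the polynomial factor, since our long integers carry the information that the other methods keep in tables. Polynomial space is not stated in [4], but it could also be obtained by adapting [9, 11].
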